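# Beyond the Data: The Exact Horizon of Model-Free Forecasting for Markovian Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Records of network cascades stop at some age $T$, while forecasts are wanted for a later age $cT$. *How far past the end of the data can one see without a model of the network or of the contagion?* We answer this question for $n$ independent, identically distributed cascades whose events are recorded on $[0,T]$ and whose waiting times are exponential given arbitrary hidden variables. This covers time-homogeneous Markov epidemics on unknown weighted networks.

For expectations of $[0,1]$-valued statistics of the first $k$ events, the worst-case minimax error is $\frac12\Phi(\sqrt k\log(c/c^*))+o(1)$ as $n,k\to\infty$. Here $\Phi$ is the normal distribution function, and the horizon $c^*$ is an explicit function of $k/\log n$. The optimal forecast is a fixed signed average of slowed-down copies of the records. For fixed $c>1$ and $k\ge2$ we also find the exact error exponent. Given a tail bound on cascade sizes, we find the optimal error for the average size: its exponent for exponential and lighter tails, and its leading constant for power laws with finite mean.

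**Keywords:** Model-free Forecasting; Cascade Forecast; Minimax Risk

## 1. INTRODUCTION

A cascade depends on a network that is rarely known and on individuals whose reactions are hard to describe. Ribeiro, Hoang and Singh [13] therefore asked whether its statistics can be forecast without a model, and gave two partial answers.

Their SED algorithm needs no model, but it borrows the future from older processes that have already been watched over the whole forecast window. For windows longer than every record, they studied mixtures of Poisson processes. They showed that, under heavy tails, unbiased forecasts of the average size break down after time $2T$.

Work on unseen species shows that biased forecasts reach further in Poisson models [11, 12]. In those models, however, one infection never causes another. *When events do influence each other, in an unknown way, can we still forecast beyond the data, and where exactly must we stop?*

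### Contributions

We observe $n$ i.i.d. cascades on $[0,T]$. Our only assumption on the dynamics is that waiting times are exponential given arbitrary hidden variables (Axiom 4.1). Logarithms are natural. Define

$$\psi(a)=\int_0^a\arctan u\,du,\qquad \mathrm{Ti}_2(a)=\int_0^a\frac{\arctan u}{u}\,du,$$

and

$$c^*(n,k)=\exp\Big(\frac2\pi\mathrm{Ti}_2(a)\Big),\quad\text{where }a>0\text{ solves }\psi(a)=\frac{\log n}{2k}.\tag{1}$$

- **The horizon (Theorem 4.1).** As $n,k\to\infty$, at any relative speed, the minimax error for $[0,1]$-valued statistics of the first $k$ events rises from $0$ to the trivial value $1/2$ around time $c^*T$. The rise follows a Gaussian curve of relative width $k^{-1/2}$. The lower bound already holds for the probability that an epidemic on a randomly weighted path reaches size $k$.
- **The accuracy (Theorem 4.2).** For fixed $c>1$ and all $k\ge2$, this error is $n^{-\alpha(k/\log n,\,c)+o(1)}$ for an explicit function $\alpha$.
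- **The average size (Theorem 4.3).** For fixed $c>1$ and a known summable tail bound, we treat the three tail types of [13], allowing all forecasters and all processes that satisfy the axiom. Time $2T$ plays no special role.

For example, suppose we want the probability that a cascade has $k$ infections by time $2T$, with $k$ large. In the worst case, about $3.53^k$ recorded cascades are necessary and sufficient, whatever the size of the network.

### Outline

Section 2 fixes the definitions, and Section 3 describes the algorithm. Section 4 states and proves the theorems, and Section 5 evaluates their formulas. Sections 6 and 7 discuss earlier work and conclude.

## 2. DEFINITIONS

As in [13], we describe a cascade as a marked point process.

**DEFINITION 2.1.** *[Cascade Process] A cascade consists of marks $Z_0,Z_1,\dots$ and waiting times $W_1,W_2,\ldots\in(0,\infty]$. Event $j$ has mark $Z_j$ and occurs at time $\tau_j=W_1+\dots+W_j$. The size at time $t$ is $N(t)=\#\{j\ge1:\tau_j\le t\}$, and $N(\infty)$ counts the finite $\tau_j$. The record on $[0,t]$ lists $Z_0$ and the pairs $(Z_j,\tau_j)$ with $\tau_j\le t$.*

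A mark may name the infected node and its parent, or it may carry no information.

**DEFINITION 2.2.** *[Forecasting] Let $c>1$. A statistic of order $k$ is a measurable function $F$, with values in $[0,1]$, of the record on $[0,cT]$ truncated after $k$ events. A forecast is an estimate of $E[F]$.*

Examples are $\mathbf 1\{N(cT)\ge k\}$ and the indicator of any property of the shape or timing of the truncated infection tree.

**DEFINITION 2.3.** *[Historical Data] The data are the records on $[0,T]$ of $n$ independent copies of the cascade, including those with no event.*

## 3. ALGORITHM

A cascade that has been slowed down by a factor of at least $c$ is known on all of $[0,cT]$. The algorithm evaluates $F$ on such replays and extrapolates to the true speed.

Put $x=\sqrt k\log c$. For $y\in\mathbb R$, let $F_y$ be the value of $F$ after all event times are multiplied by $ce^{-y/\sqrt k}$. Then $F_x=F$, and for $y\le0$ the record on $[0,T]$ determines $F_y$. The other objects in the algorithm are defined in Section 3.1.

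---

**Algorithm 1** The Replay Algorithm

**Input:** The data, $c$, a statistic $F$ of order $k$, and a parameter $L\ge1$.
**Output:** A forecast of $E[F]$, by one of two rules.

1. For $y\le0$, let $f_n(y)$ be the average of $F_y$ over the $n$ records.
2. *Horizon rule.* Set $g_n(s)=(D*\rho*f_n)(s-h)$ for $s\le h$, and $g_n(s)=\frac12$ for $s>h$. Return $(\gamma*g_n)(x)$.
3. *Accuracy rule.* Alternatively, return $(A_{\ge x}*D*f_n)(x)$.

---

### 3.1 Choosing the Weights

Let $G$ be a sum of $k$ independent unit exponentials, and let $\gamma$ be the density of $\zeta=\sqrt k\log(G/k)$. Put $v(\xi)=k\psi(\xi/\sqrt k)$, and let $B>0$ solve $v(B)=L$. For $\operatorname{Re}z>0$ define

$$\varphi(z)=\frac2\pi\int_0^Bv'(t)\arctan\frac zt\,dt,\qquad h=\varphi'(0+)=\frac2\pi\sqrt k\,\mathrm{Ti}_2\Big(\frac B{\sqrt k}\Big).\tag{2}$$

Let $A$ and $D$ be the signed measures on $[0,\infty)$ with Laplace transforms $e^{-\varphi}$ and $e^{\varphi}$. Lemma 4.2 shows that they exist. We write $A_{<x}$ and $A_{\ge x}$ for the restrictions of $A$ to $[0,x)$ and $[x,\infty)$.

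Finally, fix a smooth probability density $\rho_0$ supported in $[0,1]$, and put

$$\eta=k^{-1/2}+B^{-1},\qquad r=\eta^{1/7},\qquad \rho(y)=\rho_0(y/r)/r.$$

Because of these supports, both rules use $f_n$ only at nonpositive arguments. The weights depend on $k$, $c$ and $L$ alone, and nothing about the network is fitted.

## 4. THEORY

**Roadmap:** Section 4.1 states the axiom and finds the horizon. Section 4.2 finds the accuracy inside the horizon. Section 4.3 treats the average size and the paradox of [13].

### 4.1 Axiomatic Forecasting Beyond the Data

**AXIOM 4.1.** *The waiting times have the form $W_j=M_jE_j$ with $M_j\in(0,\infty]$. The $E_j$ are independent unit exponentials, jointly independent of all the marks and all the $M_j$.*

The joint law of the marks and the hidden means $M_j$ is unrestricted.

**Scope:** A time-homogeneous Markov jump process satisfies the axiom, as one sees by conditioning on its jump chain. So does any mixture of such processes. This covers SI, SIR, SIS, voter and threshold dynamics with exponential clocks, on any finite weighted network, which may itself be random.

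It also covers Hawkes cascades whose kernel is a finite-mass mixture of exponential densities, such as $(1+t)^{-1-\beta}$ with $\beta>0$. Such a cascade is an SI process on a random weighted tree.

**Violating Axiom 4.1:** Some assumption is needed. A process that has $k$ events at fixed times just after $T$ produces the same data as a process with no events. Without the axiom, the minimax error is therefore $1/2$ for every $c>1$.

Define the minimax error

$$R(n,k,c)=\sup_F\ \inf_{\widehat F}\ \sup_P\ E_P\big|\widehat F-E_P[F]\big|.$$

Here $F$ ranges over statistics of order $k$, $\widehat F$ over all functions of the data, and $P$ over all laws satisfying Axiom 4.1.

**THEOREM 4.1.** *As $\min(n,k)\to\infty$, uniformly in $c>1$,*

$$R(n,k,c)=\frac12\,\Phi\Big(\sqrt k\,\log\frac{c}{c^*(n,k)}\Big)+o(1).$$

*The horizon rule attains the upper bound. The lower bound holds for $F=\mathbf 1\{N(cT)\ge k\}$ and SI epidemics on a directed path with random edge rates.*

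**Intuition:** The first $k$ events of every cascade share a random speed factor whose law is known. On a logarithmic time scale, forecasting becomes deconvolution from data on a half-line. The filter $D$ recovers the hidden signal up to the point $h$. Its inverse $A$ conceals a bump placed just after $h$.

We prove the theorem after three lemmas.

#### 4.1.1 A Clock Common to All Cascades

**LEMMA 4.1.** *The function $f(y)=E[F_y]$ equals $\gamma*g$ for some $g:\mathbb R\to[0,1]$. If $F=\mathbf 1\{N(cT)\ge k\}$, then $g\le P[N(\infty)\ge k]$.*

PROOF. Let $G=E_1+\dots+E_k$. The vector $(E_j/G)_{j\le k}$ is independent of $G$. Consider the cascade with the same marks and with waiting times $kM_jE_j/G$ for $j\le k$. It is independent of $G$, and multiplying its times by $G/k=e^{\zeta/\sqrt k}$ gives the first $k$ original events.

Let $g(y)$ be the expectation of $F_y$ on this auxiliary cascade. Then $f(y)=E[g(y-\zeta)]$. The last claim holds because the auxiliary cascade has a $k$-th event exactly when the original does. $\square$

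#### 4.1.2 The Two Filters

Throughout, $C$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ for $X\le CL^CY$. In particular, these bounds are uniform in $k$. The norm of a measure is its total variation.

Let $\hat u(\xi)=\int u(y)e^{-i\xi y}dy$, and define

$$\|u\|_*^2=\int(1+y^2)|u|^2,\qquad \|\hat u\|_H^2=\|\hat u\|_2^2+\|\hat u'\|_2^2.$$

Cauchy–Schwarz and Plancherel give

$$\|u\|_1\le\sqrt\pi\,\|u\|_*=\|\hat u\|_H/\sqrt2.\tag{3}$$

For $\xi\ge0$, the derivative $v'(\xi)=\sqrt k\arctan(\xi/\sqrt k)$ lies between $\arctan\xi$ and $\xi$. Hence $\sqrt{2L}\le B\le3L$ and $h\le B$. On the positive axis, $\varphi$ is strictly concave and increases from $0$ to $L$. Put

$$I=\max_{w\ge0}\{\varphi(w)-wx\}.$$

**LEMMA 4.2.** *The real measures $A$ and $D$ exist, $A*D=\delta_0$, and the following hold.*

*(a) $\|A\|\lesssim1$, $\|D\|\lesssim e^L$ and $\|D*\gamma\|_1\lesssim1$.*

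*(b) $\|A_{<x}\|\lesssim e^{-I}$.*

*(c) $\|D*\rho*\gamma-\rho(\cdot+h)\|_1\le Cr$.*

*(d) For $\nu=\rho$, and for $\nu(y)=e^{-y}\mathbf 1\{y\ge0\}$, there is a real function $\mu_\nu$ with*

$$\|\mu_\nu\|_1\lesssim1,\qquad\|\gamma*\mu_\nu-A*\nu\|_*\lesssim e^{-L}.$$

*Moreover, $\|\mu_\rho-\rho(\cdot-h)\|_1\le Cr$.*

PROOF. *Step 1: the function $\varphi$.* For $t>0$ and $\operatorname{Re}z>0$,

$$\arctan\frac zt=\frac\pi2-\frac12\int_{-t}^t\frac{ds}{z-is}.$$

At $z=w+i\xi$ the integral has positive real part, which is largest when $\xi=0$. Thus

$$\varphi(w)\le\operatorname{Re}\varphi(w+i\xi)\le L.\tag{4}$$

By Fubini's theorem,

$$\varphi(z)=L-\frac1\pi\int_{-B}^B\frac{L-v(s)}{z-is}\,ds.$$

So $|\varphi(z)-L|\le2BL/|z|$ for $|z|\ge2B$. Consequently $\min(2,|\varphi-L|)$ has $L^2$ norm $\lesssim1$ on every vertical line.

The last display is a Cauchy integral of the Lipschitz function $(L-v)_+$. It has continuous boundary values

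$$\varphi(i\xi)=\min(v(\xi),L)+i\theta(\xi),$$

where $\theta$ is the Hilbert transform of $(L-v)_+$. The Hilbert transform commutes with differentiation and preserves $L^2$ norms. Therefore

$$\theta(0)=0,\qquad\theta'(\xi)=\frac2\pi\,\mathrm{p.v.}\!\int_0^B\frac{t\,v'(t)}{t^2-\xi^2}\,dt,\qquad\|\theta'\|_2\le B^{3/2}.$$

We claim that

$$|\theta'(\xi)-h|\le\eta\,\xi^2\qquad(|\xi|\le B/2).\tag{5}$$

Indeed,

$$\theta'(\xi)-h=\frac{2\xi^2}\pi\,\mathrm{p.v.}\!\int_0^B\frac{v'(t)/t}{t^2-\xi^2}\,dt,$$

and $v'(t)/t$ is the average of $(1+p^2t^2)^{-1}$ over $p\in[0,k^{-1/2}]$. For each such $p$,

$$\frac1{(1+p^2t^2)(t^2-\xi^2)}=\frac1{1+p^2\xi^2}\Big(\frac1{t^2-\xi^2}-\frac{p^2}{1+p^2t^2}\Big).$$

For $\xi\neq0$, the first term in parentheses has principal value $0$ over $(0,\infty)$. Its principal value over $(0,B)$ thus has modulus at most $4/(3B)$. The second term integrates to at most $\pi p/2$ in modulus. This proves (5).

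*Step 2: the measures.* By (4), the functions $e^{-\varphi}-e^{-L}$ and $e^{\varphi-L}-1$ have modulus at most $\min(2,|\varphi-L|)$. They therefore lie in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem they are Laplace transforms of functions on $[0,\infty)$. These functions are real because $\varphi$ is real on the positive axis.

The boundary values have derivatives bounded by $|v'|\mathbf 1_{[-B,B]}+|\theta'|$. By (3), the two functions on $[0,\infty)$ have $L^1$ norm $\lesssim1$. This constructs $A$ and $e^{-L}D$, with atoms $e^{-L}$ and $1$ at the origin, and proves the first two bounds in (a). The product of the transforms of $A$ and $D$ is $1$, so $A*D=\delta_0$.

If $x\ge h$, then $I=0$ and (b) follows. Suppose $x<h\le3L$, and let $A^\circ$ be the density part of $A$. By (4), for $w>0$,

$$|e^{-\varphi(w+i\xi)}-e^{-L}|\le e^{-\varphi(w)}\min\big(2,|\varphi(w+i\xi)-L|\big).$$

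Cauchy–Schwarz and Plancherel now give

$$\int_0^x|A^\circ|\le\sqrt x\,e^{wx}\,\|e^{-wy}A^\circ(y)\|_2\lesssim e^{wx-\varphi(w)}.$$

Optimizing over $w$ and adding the atom $e^{-L}\le e^{-I}$ proves (b).

*Step 3: comparison with the clock.* We have $\hat\gamma(\xi)=k^{i\sqrt k\xi}\,\Gamma(k-i\sqrt k\xi)/\Gamma(k)$. The product formula for $\Gamma$ gives

$$-\log|\hat\gamma(\xi)|=\frac12\sum_{j\ge k}\log\Big(1+\frac{k\xi^2}{j^2}\Big).$$

Replacing the sum by an integral over $[k,\infty)$ gives exactly $v(\xi)$. The summands decrease, so $U=\hat\gamma e^{v}$ satisfies

$$(1+\xi^2/k)^{-1/2}\le|U|\le1.$$

Binet's formula gives $|\Gamma'(z)/\Gamma(z)-\log z|\le1/\operatorname{Re}z$. Hence $\hat\gamma'/\hat\gamma$ is within $k^{-1/2}$ of

$$-i\sqrt k\log(1-i\xi/\sqrt k)=-v'(\xi)-\tfrac i2\sqrt k\log(1+\xi^2/k).$$

It follows that $|U'/U|\le(1+\xi^2)/\sqrt k$.

The Fourier transform of $(D*\gamma)(\cdot-h)$ is

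$$Q(\xi)=\hat\gamma(\xi)e^{\varphi(i\xi)-ih\xi}=U(\xi)\,e^{i(\theta(\xi)-h\xi)}\,e^{-(v(\xi)-L)_+}.$$

We have $Q(0)=1$. From (5) and $h\le B$,

$$\Big|\frac{Q'}Q\Big|\le\begin{cases}2\eta(1+\xi^2),&|\xi|\le B/2,\\ C(1+\xi^2)+|\theta'|,&|\xi|>B/2.\end{cases}\tag{6}$$

Also $|Q|\le\exp(-\frac\pi4(|\xi|-B)_+)$. Thus $\|Q\|_H\lesssim1$, which completes (a).

*Step 4: parts (c) and (d).* Let $\chi$ equal $1$ for $|\xi|\le B$, vanish for $|\xi|\ge B+1/B$, and be linear in between. On its support $v\le L+2$, so $|1/Q|\le e^2(1+|\xi|)$ there.

Let $V$ be either $Q$ or $\chi/Q$. By (6) and $V(0)=1$,

$$|V-1|+|V'|\le\begin{cases}C\eta(1+|\xi|)^4,&|\xi|\le B/2,\\ C(1+|\xi|)^3+C(1+|\xi|)|\theta'|,&|\xi|>B/2.\end{cases}$$

Since $\|\theta'\|_2\le B^{3/2}$ and $1/B\le\eta$, the function $(|V-1|+|V'|)(1+|\xi|)^{-6}$ has $L^2$ norm at most $C\eta$. Smoothness of $\rho_0$ gives $|\hat\rho|+|\hat\rho'|\le Cr^{-6}(1+|\xi|)^{-6}$. Therefore

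$$\|\hat\rho\,(V-1)\|_H\le C\eta r^{-6}=Cr.\tag{7}$$

With $V=Q$, this proves (c).

For (d), define $\hat\mu_\nu=\hat\nu\,(\chi/Q)\,e^{-ih\xi}$. This transform is Hermitian, so $\mu_\nu$ is real. Both choices of $\nu$ satisfy $|\hat\nu|\le1$ and $\|\hat\nu\|_H\lesssim1$, because $r\ge B^{-1/7}$. Then (3) and (6) give $\|\mu_\nu\|_1\lesssim1$.

The transform of $\gamma*\mu_\nu-A*\nu$ is $-(1-\chi)\,\hat\nu\,e^{-L-i\theta}$, whose $H$ norm is $\lesssim e^{-L}$. The last claim is (7) with $V=\chi/Q$. $\square$

#### 4.1.3 Cascades That the Data Cannot Separate

For two cascade laws, let $\mathsf H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ be the squared Hellinger distance between their records on $[0,T]$. We use Le Cam's two-point bound [15]. If $n\mathsf H^2\le\epsilon^2$ and the two targets differ by $\Delta$, then every forecast has expected error at least $(1-\epsilon)|\Delta|/2$ under one of the two laws.

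**LEMMA 4.3.** *Let $\mu$ be real with $\|\mu\|_1<1$. There are two SI epidemics $P_\pm$ on randomly weighted directed paths, each with at most $k+1$ events, such that:*

1. *their first $k$ events have the same joint law;*
2. $\displaystyle\mathsf H^2\le\frac C{1-\|\mu\|_1}\int_{-\infty}^0(1+y^2)\,(\gamma*\mu)(y)^2\,dy$;
3. *the difference $\Delta$ between their values of $P[N(cT)\ge k+1]$ is as close as we wish to $\int_{-\infty}^x\gamma*\mu$.*

*Event $k+1$ may be replaced by a burst of $J\ge1$ events, for any law of $J$ with finite mean. Parts 1 and 2 still hold, and the difference in $E[N(cT)]$ can be made arbitrarily close to $E[J]\int_{-\infty}^x\gamma*\mu$.*

PROOF. Let $\mu^\pm$ be the positive and negative parts of $\mu$, and let $u_0$ be the standard Cauchy density. Put

$$\pi_\pm=\mu^\pm+\tfrac12(1-\|\mu\|_1)\,u_0.$$

Under $P_+$, draw $(S,\sigma)\in\mathbb R\times\{+,-\}$ with density $\pi_\sigma(s)$. Under $P_-$, use $\pi_{-\sigma}(s)$. The law of $S$ is the same in both cases.

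Give each of the first $k$ edges the mean delay $Te^{S/\sqrt k}/k$. If $\sigma=-$, the path ends there. If $\sigma=+$, append one edge, or an independent number $J$ of edges, with mean delay $m_0>0$. Marks are deterministic. Part 1 is immediate.

We have $X:=\sqrt k\log(\tau_k/T)=S+\zeta$. On the event $X>0$, the two record laws agree. On the event $X\le0$, reveal $\sigma$ to the observer, which can only increase $\mathsf H$. Given $(X,\sigma)$, the rest of the record is generated from the proportions $E_j/G$ and the appended edges, in the same way under both laws. With $p_\pm=\gamma*\pi_\pm$, it follows that

$$\mathsf H^2\le2\int_{-\infty}^0(\sqrt{p_+}-\sqrt{p_-})^2\le2\int_{-\infty}^0\frac{(\gamma*\mu)^2}{p_++p_-}.$$

The probability $P[|\zeta|\le1]$ is positive for each $k$ and has a positive limit. Hence $(\gamma*u_0)(y)\ge1/(C(1+y^2))$, which proves part 2.

Finally,

$$P_+[X<x,\ \sigma=+]-P_-[X<x,\ \sigma=+]=\int_{-\infty}^x\gamma*\mu.$$

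Letting $m_0\downarrow0$ gives the remaining claims by monotone convergence. $\square$

PROOF OF THEOREM 4.1. At $L=\frac12\log n$, equations (1) and (2) give $h=\sqrt k\log c^*$. Also $dh/dL=2/(\pi B)\le L^{-1/2}$. So for both choices

$$L_\pm=\tfrac12\log n\pm(\log n)^{1/3}$$

we have $h=\sqrt k\log c^*+o(1)$ and $r\to0$. By the central limit theorem, the distribution function of $\zeta$ converges uniformly to $\Phi$.

*Upper bound.* Use the horizon rule with $L=L_-$. For $s\le h$, Lemmas 4.1 and 4.2(a,c) give

$$E|g_n(s)-(\rho*g)(s)|\le Cr+\|D\|/\sqrt n=o(1).$$

For $s>h$, the same quantity is at most $1/2$.

The density $\gamma$ is unimodal, with maximum $k^{k-1/2}e^{-k}/\Gamma(k)\le(2\pi)^{-1/2}$. Hence $\|\gamma-\gamma*\rho\|_1\le r\|\gamma'\|_1\le r$. Since $E[F]=(\gamma*g)(x)$, the forecast error is at most

$$\frac12\int_h^\infty\gamma(x-s)\,ds+o(1)=\frac12\Phi(x-h)+o(1).$$

*Lower bound.* Take $L=L_+$, and apply Lemma 4.3 to $\mu=(1-r)\mu_\rho/\|\mu_\rho\|_1$. The function $A*\rho$ vanishes on the negative axis, and $1/r\lesssim1$. So Lemma 4.2(d) gives $\mathsf H^2\lesssim e^{-2L_+}$, and $n\mathsf H^2\to0$.

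The same lemma gives $\|\mu-\rho(\cdot-h)\|_1\to0$. Therefore

$$\int_{-\infty}^x\gamma*\mu=\Phi(x-h)+o(1).\tag{8}$$

The two-point bound yields

$$R(n,k+1,c)\ge\tfrac12\Phi\big(\sqrt k\log(c/c^*(n,k))\big)-o(1).$$

It remains to replace $k$ by $k+1$ on the right. In (1),

$$\frac{d\log c^*}{d\log\psi(a)}=\frac{2\psi(a)}{\pi a}\le1,$$

so this replacement changes $\log c^*$ by at most $1/k$. Together with $\sqrt{(k+1)/k}\to1$, this changes the bound by $o(1)$, uniformly in $c$. $\square$

### 4.2 Forecast Accuracy Bounds

Fix $c>1$. For $\kappa>0$, let $a>0$ solve $\psi(a)=1/(2\kappa)$, and define

$$\alpha(\kappa,c)=\kappa\max_{\omega\ge0}\Big\{\frac2\pi\int_0^a\arctan u\,\arctan\frac\omega u\,du-\omega\log c\Big\}.$$

Set $\alpha(0,c)=\frac1\pi\arcsin\frac1c$. The expression in braces is concave and vanishes at $\omega=0$. Its slope there shows that $\alpha(\kappa,c)>0$ exactly when $\kappa<\kappa^*(c)$, where

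$$\kappa^*(c)=\frac1{2\psi(a_c)},\qquad\mathrm{Ti}_2(a_c)=\frac\pi2\log c.$$

**THEOREM 4.2.** *For fixed $c>1$, as $n\to\infty$ and uniformly in $k\ge2$,*

$$R(n,k,c)=n^{-\alpha(k/\log n,\;c)+o(1)}.$$

*The accuracy rule attains the upper bound, and the lower bound holds for $F=\mathbf 1\{N(cT)\ge k\}$.*

We first relate $\alpha$ to the filters, and then prove the two bounds.

**LEMMA 4.4.** *We have $I=2L\,\alpha(k/(2L),c)$. The maximum defining $I$ is attained at some $w\le Bt_c$, where $t_c=(c^2-1)^{-1/2}$. The function $\alpha(\cdot,c)$ is uniformly continuous on $[0,\infty)$.*

PROOF. The first claim is the substitution $w=\sqrt k\,\omega$, $a=B/\sqrt k$. For the second, $v'\le\frac\pi2\sqrt k$ gives

$$\varphi'(w)\le\tfrac12\sqrt k\log(1+B^2/w^2),$$

which is at most $x$ when $w\ge Bt_c$.

Let $\lambda_a(s)=a\arctan(as)/\psi(a)$. This is an increasing concave probability density on $[0,1]$ that vanishes at $0$. Hence $s\le\lambda_a(s)\le2$. We have

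$$\frac{\varphi(Bt)}L=\frac2\pi\int_0^1\lambda_a(s)\arctan\frac ts\,ds,\qquad\frac{xBt}L=\frac{a}{\psi(a)}\,t\log c.\tag{9}$$

Maximizing the difference over $t\in[0,t_c]$ shows that $\alpha$ is continuous for $\kappa>0$.

As $\kappa\to0$ we have $a\to\infty$, $\lambda_a\to1$ on $(0,1]$, and $a/\psi(a)\to2/\pi$. So $\alpha$ tends to

$$\frac1\pi\max_{0\le t\le t_c}\Big\{\arctan t+\frac t2\log(1+t^{-2})-t\log c\Big\}=\frac1\pi\arctan t_c=\alpha(0,c).$$

Continuity is uniform because $\alpha$ vanishes beyond $\kappa^*(c)$. $\square$

**LEMMA 4.5.** *If $g\le p$ in Lemma 4.1, then the expected error of the accuracy rule is*

$$\lesssim e^{-I}\big(p+e^L\sqrt{p/n}\big).$$

PROOF. We have $A_{\ge x}*D=\delta_0-A_{<x}*D$. By Lemma 4.2(a,b), the bias has modulus

$$|(A_{<x}*D*\gamma*g)(x)|\lesssim e^{-I}p.$$

The measure $A_{\ge x}*D$ lives on $[x,\infty)$, where it agrees with $-A_{<x}*D$. Its norm is therefore $\lesssim e^{L-I}$. Finally, each $f_n(y)$ has variance at most $f(y)/n\le p/n$. $\square$

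**LEMMA 4.6.** *Fix $c>1$ and $\epsilon>0$. For all large $L$ and all $k\ge1$, there is a pair as in Lemma 4.3 with $\mathsf H^2\le e^{-2L}/4$ and $|\Delta|\ge e^{-I-4\epsilon L}$.*

PROOF. By (9), $I\le\varphi(Bt_c)\le(1-c_0)L$, where $c_0>0$ depends only on $c$. We may assume $4\epsilon<c_0$.

Let $\nu(y)=e^{-y}\mathbf 1\{y\ge0\}$ and $Y(y)=\int_0^yA*\nu$. The Laplace transform of $Y$ is $e^{-\varphi(z)}/(z(1+z))$. Inverting on the line $\operatorname{Re}z=w$ and using (4) gives

$$|Y(y)|\le e^{wy-\varphi(w)}/(2w)\qquad(w>0).\tag{10}$$

We show that this bound is nearly attained at some point of $[0,x]$.

By (9), there is $t_0\in(0,t_c)$, independent of $k$ and $L$, with $\varphi(Bt_0)\le\epsilon L$. Let $w_0$ be the larger of $Bt_0$ and the maximizer defining $I$. Then $x_0=\varphi'(w_0)$ satisfies

$$x_0\le x,\qquad\varphi(w_0)-w_0x_0\le I+\epsilon L.$$

Differentiating (9) twice gives

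$$c_1L/B^2\le-\varphi''\le c_2L/B^2\quad\text{on }[Bt_0,\ B(t_c+2)],$$

where $c_1,c_2>0$ depend only on $c$ and $t_0$. For $i=1,2$, put $w_i=w_0+i\,d\,B$ and $x_i=\varphi'(w_i)$. Choose $d\in(0,1]$, independent of $k$ and $L$, so small that $w_1(x_0-x_2)\le\epsilon L$.

Now consider

$$\int_0^\infty Y(y)e^{-w_1y}\,dy=\frac{e^{-\varphi(w_1)}}{w_1(1+w_1)}.\tag{11}$$

Apply (10) with $w=w_0$ on $y>x_0$, and with $w=w_2$ on $y<x_2$. For $i=0,2$, the corresponding range contributes at most

$$\frac{\exp\big(-\varphi(w_i)-(w_1-w_i)x_i\big)}{2w_i\,d\,B}\le\frac{\exp\big(-\varphi(w_1)-c_1d^2L/2\big)}{2w_i\,d\,B}.$$

All the $w_i$ are comparable to $B\ge1$. For large $L$, the interval $[x_2,x_0]$ therefore supplies at least half of (11). So some $y_*\in[x_2,x_0]$ satisfies

$$|Y(y_*)|\ge\frac{e^{w_1x_2-\varphi(w_1)}}{2(1+w_1)}\ge e^{-I-3\epsilon L}.$$

The last step uses $\varphi(w_1)-w_1x_0\le\varphi(w_0)-w_0x_0$, which follows from concavity.

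Take $\mu=\mu_\nu(\cdot-x+y_*)/\Lambda$, where $\Lambda=CL^C$ with $C$ large. The shift is to the right, so it does not increase the integral in Lemma 4.3(2). By Lemma 4.2(d), we obtain $\|\mu\|_1\le1/2$ and $\mathsf H^2\le e^{-2L}/4$, and also

$$\Big|\Lambda\int_{-\infty}^x\gamma*\mu-Y(y_*)\Big|\lesssim e^{-L}.$$

Since $I+4\epsilon L<L$, this error is negligible compared with $|Y(y_*)|$. The claim follows from Lemma 4.3(3). $\square$

PROOF OF THEOREM 4.2. Take $L=\frac12\log n$. Lemmas 4.4 and 4.5, with $p=1$, give the upper bound.

For the lower bound, apply Lemma 4.6 with $k-1$ in place of $k$, and then the two-point bound. Replacing $(k-1)/\log n$ by $k/\log n$ changes $\alpha$ by $o(1)$, by uniform continuity. $\square$

### 4.3 The Big Data Forecast Paradox Revisited

Let $1\ge q_1\ge q_2\ge\dots>0$ be a known summable sequence, and suppose that

$$b=\lim_{j\to\infty}\frac{-\log q_j}j\in[0,\infty]$$

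exists. Let $R_q(n,c)$ be the minimax expected absolute error for $E[N(cT)]$, over all processes that satisfy Axiom 4.1 and $P[N(\infty)\ge j]\le q_j$ for every $j$.

**THEOREM 4.3.** *Fix $c>1$ and let $n\to\infty$.*

1. *If $b=\infty$, then $R_q(n,c)=n^{-\frac1\pi\arcsin(1/c)+o(1)}$.*

2. *If $0<b<\infty$, then $R_q(n,c)=n^{-\alpha_b+o(1)}$, where*
$$\alpha_b=\min_{\kappa\ge0}\frac{\alpha(\kappa,c)+b\kappa}{1+b\kappa}>0.$$

3. *If $b=0$, put $k_n=\kappa^*(c)\log n$. For every $\epsilon\in(0,1)$,*
$$\big(\tfrac12-o(1)\big)\sum_{j>(1+\epsilon)k_n}q_j\ \le\ R_q(n,c)\ \le\ \big(\tfrac12+o(1)\big)\sum_{j>(1-\epsilon)k_n}q_j.$$
*In particular, if $q_j\sim Kj^{-\beta}$ with $\beta>1$, then*
$$R_q(n,c)\sim\frac{K}{2(\beta-1)}\big(\kappa^*(c)\log n\big)^{1-\beta}.$$
*Case 3 also holds if the tail bound is imposed only on $N(cT)$.*

PROOF. The minimum defining $\alpha_b$ is attained in $[0,\kappa^*(c)]$, because the ratio increases beyond that interval. So $\alpha_b$ is positive and continuous in $b$. The ratio is at least $\max\{\alpha(\kappa,c),\,b\kappa/(1+b\kappa)\}$, so $\alpha_b\to\alpha(0,c)$ as $b\to\infty$. Also $\alpha_b\le\alpha(0,c)<1/2$.

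*Upper bounds in cases 1 and 2.* Fix $0<b'<b$, so that $q_j=O(e^{-b'j})$. Write

$$E[N(cT)]=\sum_{j\ge1}P[N(cT)\ge j],\qquad L_j=\tfrac12(\log n-b'j).$$

Forecast the terms with $L_j<1$ by zero. Their total is $O(1/n)$.

For each of the other $O(\log n)$ terms, use the accuracy rule with $k=j$ and $L=L_j$. Put $\kappa_j=j/(2L_j)$, so that $\log n=2L_j(1+b'\kappa_j)$. By Lemmas 4.1, 4.4 and 4.5, the error is at most a polylogarithmic factor times

$$e^{-b'j-2L_j\alpha(\kappa_j,c)}\le n^{-\alpha_{b'}}.$$

Sum over $j$ and let $b'\uparrow b$.

*Lower bounds in cases 1 and 2.* In case 1 take $k=1$. In case 2, let $\kappa$ attain the minimum and take

$$k=\max\Big\{1,\Big\lfloor\frac{\kappa\log n}{1+b\kappa}\Big\rfloor\Big\}.$$

Apply Lemma 4.6 with $L=\frac12\log(nq_{k+1})$. Run the resulting epidemic with probability $q_{k+1}$, and otherwise produce no events. Both laws then obey the tail bound.

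By convexity of $\mathsf H^2$, the new pair satisfies $n\mathsf H^2\le1/4$. By Lemma 4.3(1), the average sizes differ by $q_{k+1}|\Delta|\ge q_{k+1}e^{-I-o(L)}$.

In case 1 this is $n^{-\alpha(0,c)-o(1)}$. In case 2 we have $2L\sim\log n/(1+b\kappa)$ and $k/(2L)\to\kappa$, so it is $n^{-\alpha_b-o(1)}$. The two-point bound completes both cases.

*Upper bound in case 3.* Take $k=\lfloor(1-\epsilon)k_n\rfloor$. The statistic $\min(N(cT),k)/k$ has order $k$. By Theorem 4.2, we can forecast $E[\min(N(cT),k)]$ with error at most a fixed negative power of $n$. This is $o(q_{k+1})$, because $q_{k+1}=n^{-o(1)}$.

The remaining part of the mean lies in $[0,\sum_{j>k}q_j]$, and we forecast it by the midpoint. This argument uses the tail bound only for $N(cT)$.

*Lower bound in case 3.* Take $k=\lfloor(1+\epsilon)k_n\rfloor$ and the pair from the proof of Theorem 4.1. Here $c/c^*(n,k)$ has a limit greater than $1$, so the integral in (8) tends to $1$.

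Use the burst version of Lemma 4.3, with $P[J\ge i]=q_{k+i}/q_{k+1}$. Again run the epidemic only with probability $q_{k+1}$. The tail bound holds, $n\mathsf H^2\to0$, and the average sizes differ by

$$(1-o(1))\,q_{k+1}E[J]=(1-o(1))\sum_{j>k}q_j.$$

The two-point bound gives the claim. The power-law formula follows by letting $\epsilon\to0$. $\square$

**What Remains of the Paradox.** In [13], more data from a growing power-law network makes unbiased forecasts beyond $2T$ worse. Our setting differs in that bias is allowed and cascades with no recorded event are counted. Under a fixed summable power-law bound, the error then tends to zero at every fixed horizon, whatever the network size.

The obstacle that remains is a slow rate, and it appears for every $c>1$. To first order, the best forecast learns the size distribution up to $\kappa^*(c)\log n$ and guesses the rest.

## 5. RESULTS

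We report no experiments. This section evaluates the formulas above in three regimes.

**Scenario 1: Small cascades.** Suppose $k\to\infty$ and $k=o(\log n)$. As $a\to\infty$, we have $\psi(a)\sim\pi a/2$ and $\mathrm{Ti}_2(a)=\frac\pi2\log a+o(1)$. Hence

$$c^*\sim\frac{\log n}{\pi k}.$$

**Scenario 2: Large cascades.** Suppose $k/\log n\to\infty$. As $a\to0$, we have $\psi(a)\sim a^2/2$ and $\mathrm{Ti}_2(a)\sim a$. Hence

$$c^*-1\sim\frac2\pi\sqrt{\frac{\log n}k}.$$

**Scenario 3: A fixed horizon.** As $k\to\infty$, the critical number of records is $\exp\big((1+o(1))\,k/\kappa^*(c)\big)$. Table 1 lists some values.

| Horizon $c$ | Size limit $\kappa^*(c)$, in units of $\log n$ | Exponent $\alpha(0,c)$ |
|---|---|---|
| 1.1 | 44.6 | 0.363 |
| 1.5 | 2.41 | 0.232 |
| 2 | 0.792 | 0.167 |
| 4 | 0.168 | 0.080 |

Table 1: Rounded values of the asymptotic constants.

## 6. RELATED WORK

The question, the point-process formulation and the three tail types come from [13], whose bounds rest on the Fisher information analysis of Murai et al. [10]. Forecasting Poisson mixtures is closely tied to the unseen species problem. Good and Toulmin [6] reach $c=2$, and Orlitsky, Suresh and Wu [11] show that the limit has order $\log n$. For fixed $c>2$, Polyanskiy and Wu [12] find the normalized mean squared error $n^{-2/c}$ up to logarithms, and Eriksson [5] sharpens the upper bound. Hao and Li [7] treat species seen several times. In these works a species arrives at a constant rate. Under our axiom, the rate may change arbitrarily after every event.

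The closest analytic result is that of Brown and Grabovsky [3]. They prove that two completely monotone functions that agree on $[0,1]$ to relative precision $\epsilon$ can differ at $c$ by $\epsilon^{(2/\pi)\arcsin(1/c)+o(1)}$, and no more. Such functions describe a single waiting time. Our endpoint $\alpha(0,c)$ is their exponent at $\epsilon=n^{-1/2}$. Theorem 4.2 shows that it governs all orders $2\le k=o(\log n)$, and then follows the exponent down to zero. Extrapolation ranges that grow with precision also appear for entire functions [2], and Tai and Aragam [14] learn finite Gaussian mixtures from censored data. To our knowledge, the horizon (1), its Gaussian profile and the curve $\alpha(\kappa,c)$ are new.

Several of our tools are classical. Lemma 4.1 rests on the independence of a gamma sum from its proportions. The accuracy rule follows Wiener's prediction by spectral factorization [16]. The tradeoff between the gain of a causal filter and how far it can advance a pulse was studied in optics by Macke, Ségard and Wielonsky [8]. The tilting argument in Lemma 4.6 is adapted from large deviation theory.

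Cascade predictability has also been studied empirically [4, 9], and Baek et al. [1] prove sample complexity lower bounds for the Bass and SIR models. Those works concern the outcome of individual cascades, while we forecast their distribution.

## 7. CONCLUSIONS

For i.i.d. cascades with conditionally exponential waiting times, forecasting beyond the data needs no knowledge of the network or of the contagion rule. For large $n$ and $k$, the first $k$ events can be forecast until time $c^*(n,k)\,T$. Shortly after that time, no method improves on a guess in the worst case. A forecast that is guaranteed to reach further must rely on longer records, as SED does, or on additional assumptions about the process.

## 8. REFERENCES

[1] J. Baek et al. The limits to learning a diffusion model. In *Proc. EC*, 2021.

[2] D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

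[3] H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[4] J. Cheng, L. Adamic, P. A. Dow, J. Kleinberg, and J. Leskovec. Can cascades be predicted? In *Proc. WWW*, 2014.

[5] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

[6] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

[7] Y. Hao and P. Li. Optimal prediction of the number of unseen species with multiplicity. In *Proc. NeurIPS*, 2020.

[8] B. Macke, B. Ségard, and F. Wielonsky. Optimal superluminal systems. arXiv:physics/0503055, 2005.

[9] T. Martin, J. Hofman, A. Sharma, A. Anderson, and D. Watts. Exploring limits to prediction in complex social systems. In *Proc. WWW*, 2016.

[10] F. Murai, B. Ribeiro, D. Towsley, and P. Wang. On set size distribution estimation and the characterization of large networks via sampling. *IEEE JSAC*, 31(6), 2013.

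[11] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

[12] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[13] B. Ribeiro, M. X. Hoang, and A. K. Singh. Beyond models: Forecasting complex network processes directly from data. In *Proc. WWW*, 2015.

[14] W. M. Tai and B. Aragam. Learning mixtures of Gaussians with censored data. arXiv:2305.04127, 2023.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

[16] N. Wiener. *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.
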